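# An Approximation Scheme for the Adaptive Multi-Phase Investment Game of Bounded Intensity on Trust Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two camps invest on the nodes of a social network over $T$ phases of Friedkin–Johnsen dynamics, and the effectiveness of an investment depends on the node's current bias. Dhamal, Ben-Ameur, Chahed, and Altman introduced this game for two phases and left longer horizons open. We study it with $T$ as part of the input, and we let the camps react to each other after every phase.

Our main result is a polynomial time approximation scheme for subgame-perfect equilibria on networks with non-negative weights and bounded intensity. The intensity is half the product of the larger budget and the largest weight that a node gives to campaigning. It is at most 1 whenever the budgets are equal and opinions always stay in $[-1,1]$. For fixed $\varepsilon$ and a fixed intensity bound, the running time is polynomial in both the number of nodes and the number of phases. The error is at most $\varepsilon$ times the largest effect of a single investment. The proof compresses the history of play into logarithmically many bits, using the two camps as competing witnesses.

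We also prove two limits. Inverse-polynomial accuracy is PSPACE-hard under the same assumptions. If negative weights are allowed, the Exponential Time Hypothesis rules out such a scheme even for two phases.

## 1. Introduction

A campaign that persuades a few people today changes the opinions of their contacts tomorrow. It also changes how receptive these contacts will be to further campaigning. A camp with a limited budget must therefore decide on whom to spend and when, while its competitor does the same.

Dhamal, Ben-Ameur, Chahed, and Altman [1] formalized this problem within the Friedkin–Johnsen model [2]. A good camp maximizes the sum of the final opinions, and a bad camp minimizes it. The opinions reached in one phase become the biases of the next, and each node listens more to the camp that it already favors.

### 1.1 Motivation

The analysis in [1] covers two phases, and its authors ask what happens with more. Longer campaigns raise a second question, since the camps can watch each other and revise their plans. The appropriate solution concept is then subgame-perfect equilibrium.

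The usual methods do not compute such equilibria efficiently. The utility is not concave in a camp's own investments. Enumerating one node per phase takes $n^T$ steps on $n$ nodes, and it does not account for the opponent's reactions. Backward induction runs over opinion vectors in $\mathbb R^n$. If these vectors are rounded after every phase, the errors accumulate, and the camps can exploit them.

We show that, for non-negative weights and bounded intensity, backward induction can be carried out on polynomially many states.

### 1.2 Related Work

*Multi-phase competition.* For two phases, [1] solves the single-camp problem and reduces the competitive problem to a finite game on pairs of nodes; see also [3]. That reduction chooses the budget splits separately for each profile of node pairs, so a camp's split may depend on its opponent's nodes. We do not use it, and work directly with the investment vectors.

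Varma et al. [4] study repeated marketing campaigns over a network. In a related model, Etesami [5] computes open-loop equilibria under convexity assumptions and leaves feedback equilibria open. Bastopcu, Etesami, and Başar [6] treat closed-loop play when opinions are drawn afresh at every campaign, so that investments do not carry over. Gentil and Bhaya [7] study competitors who optimize one step ahead. We know of no earlier approximation scheme for farsighted adaptive camps in the game of [1].

*Sampling and summaries.* Sparsification by sampling is a standard tool in equilibrium computation [8, 9]. We combine it with the random-map representation of Markov chains [10] and with derandomized rounding [11]. Our summary of the history borrows three ideas: competing provers from refereed games [12], iterative reweighting from range searching [13], and recursion on shrinking universes from the quantile sketch of Gupta, Singhal, and Wu [14].

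*Hardness.* Our two-phase lower bound adapts the birthday-repetition approach of [15, 16, 17], including its use of Althöfer's uniformity test [8].

### 1.3 Our Contributions

- For non-negative weights, we express the game through the visiting probabilities of a random walk defined by multi-phase Katz centrality. (Section 2)
- For non-negative weights and bounded intensity, we show that non-adaptive camps need only $O(1/\varepsilon^2)$ investments to attain error $\varepsilon$, however many phases are available. (Section 3)
- Under the same assumptions, we give a polynomial time approximation scheme for subgame-perfect equilibria. This is our main result. (Section 4)
- We show that inverse-polynomial accuracy is PSPACE-hard. With negative weights, constant accuracy requires quasi-polynomial time under the Exponential Time Hypothesis. (Section 5)

## 2. Our Model

### 2.1 Friedkin–Johnsen Model with Investments

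Let $V$ be a set of $n$ nodes. Node $i$ has initial opinion $z_i^0$. It gives weight $w_{ii}^0\ge0$ to its bias, $w_{ij}$ to node $j$, and $\theta_i\ge0$ to campaigning. We assume $\sum_j|w_{ij}|<1$ and write $\Delta=(\mathbf I-\mathbf W)^{-1}$. The network is a *trust network* if all $w_{ij}\ge0$. The budgets of the camps are $k_g$ and $k_b$. All data are rational.

A *slot* is a pair $v=(i,p)$ of a node and a phase $p\in\{1,\dots,T\}$. Let $x_v,y_v\ge0$ be the fractions of their budgets that the good and bad camps invest on $v$, so that $\sum_vx_v\le1$ and $\sum_vy_v\le1$. We call $(x,y)$ a *play*. Starting from $\mathbf z^{(0)}=\mathbf z^0$, the dynamics of [1] are

$$
c_v=w_{ii}^0z_i^{(p-1)},\qquad
h_v=\frac{\theta_i}{2}\big[(1+c_v)k_gx_v-(1-c_v)k_by_v\big],\qquad
\mathbf z^{(p)}=\Delta(\mathbf c^{(p)}+\mathbf h^{(p)}).
$$

The good camp's utility is $U=\sum_iz_i^{(T)}$, and the bad camp's is $-U$. Let $U^0$ and $\bar c_v$ be the values of $U$ and $c_v$ when nobody invests.

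We add a terminal slot $\infty$ in phase $T+1$, on which no investment is possible. There are thus $N=nT+1$ slots. We write $u\prec v$ if $u$ lies in an earlier phase than $v$.

### 2.2 The Multi-Phase Investment Game

In the *non-adaptive game*, the camps choose their entire plans simultaneously. In the *adaptive game*, they move simultaneously within each phase, having observed all earlier investments. Both games allow randomization. The *value* is the supremum of the expected utilities that the good camp can guarantee.

The *stake* $R$ is the largest value of $|U-U^0|$ when one camp puts its whole budget on one slot and the other does nothing. In particular, $R\le\max U-\min U$. A profile is an *$\varepsilon$-Nash equilibrium* if no camp can gain more than $\varepsilon R$ by deviating. It is *$\varepsilon$-subgame-perfect* if this holds after every history. We take $0<\varepsilon<1$.

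We define the *intensity* $\lambda$ and an associated constant $L$ by

$$
\lambda=\tfrac12\max(k_g,k_b)\max_i\theta_i,\qquad L=3^{\lceil2\lambda\rceil}\ge e^{2\lambda}.
$$

**Remark 1.** Suppose that opinions in a trust network stay in $[-1,1]$ under every play, and let $k=\min(k_g,k_b)>0$. Compare the two plays in which one camp alone spends $k$ on node $i$ in phase 1. The resulting values of $z_i^{(1)}$ differ by $\Delta_{ii}\theta_ik\ge\theta_ik$, so $\theta_ik\le2$. Hence $\lambda$ is at most the ratio of the larger budget to the smaller one. For equal budgets, $\lambda\le1$.

### 2.3 Formulation of the Multi-Phase Objective Function

Let $P=\operatorname{diag}(w_{ii}^0)\Delta$, so that $\mathbf c^{(p+1)}=P(\mathbf c^{(p)}+\mathbf h^{(p)})$. Define the *multi-phase Katz centralities* by

$$
\mathbf s^{(T)}=\Delta^{\top}\mathbf 1,\qquad \mathbf s^{(p)}=P^{\top}\mathbf s^{(p+1)}.
$$

For $T=2$, these are the two centralities of [1]. Unrolling the dynamics gives $U-U^0=\sum_vs_vh_v$.

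From here until Section 5, the network is a trust network, so $P$ and $s$ are non-negative. The *Katz walk* moves from $(i,p)$ to $(j,p+1)$ with probability $s_j^{(p+1)}P_{ji}/s_i^{(p)}$. It moves to $\infty$ if $p=T$ or $s_i^{(p)}=0$, and it stops there. This is a Doob transform of $P$.

Let $H(u,v)$ be the probability that the walk from $u$ visits $v$. Thus $H(u,u)=H(u,\infty)=1$. For a vector $\nu$ indexed by slots, write $\nu H(v)=\sum_u\nu_uH(u,v)$.

**Proposition 1.** *If $R=0$, then $U$ is constant. Otherwise, put $f_v=s_vh_v/R$, $\mu_v=s_v(c_v-\bar c_v)/R$, and $\mu_\infty=(U-U^0)/R$. Then*

$$
f_v=a_v(\mu_v)x_v+b_v(\mu_v)y_v,\qquad \mu_v=\sum_{u\prec v}f_uH(u,v),\tag{1}
$$

*where the functions $a_v,b_v$ are $\lambda$-Lipschitz and $|a_v(0)|,|b_v(0)|\le1$.*

*Proof.* The first identity holds with

$$
a_v(t)=\frac{\theta_ik_g}{2}\Big(t+\frac{s_v(1+\bar c_v)}{R}\Big),\qquad
b_v(t)=\frac{\theta_ik_b}{2}\Big(t-\frac{s_v(1-\bar c_v)}{R}\Big).
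$$

The bounds follow from the definitions of $\lambda$ and $R$.

For the second identity, multiply

$$
c_j^{(p+1)}-\bar c_j^{(p+1)}=\sum_iP_{ji}\big(c_i^{(p)}-\bar c_i^{(p)}+h_i^{(p)}\big)
$$

by $s_j^{(p+1)}$. Terms with $s_i^{(p)}=0$ vanish, since then $s_j^{(p+1)}P_{ji}=0$. So $\mu$ in phase $p+1$ is obtained from $\mu+f$ in phase $p$ by one step of the walk, and induction applies. For $v=\infty$, the identity is $U-U^0=\sum_us_uh_u$.

If $R=0$, the same induction without dividing by $R$ shows that every $s_vh_v$ is zero. ∎

We assume $R>0$ from now on. The next result shows that an approximate solution of (1) is close to the exact one.

**Proposition 2.** *Fix a play.*

*(i) We have $|a_v(\mu_v)|,|b_v(\mu_v)|\le L$ for every $v$.*

*(ii) Given numbers $\hat\mu_v$, let $\hat a_v,\hat b_v$ be $a_v(\hat\mu_v),b_v(\hat\mu_v)$ clipped to $[-L,L]$, and let $\hat f_v=\hat a_vx_v+\hat b_vy_v$. If $|\hat\mu_v-\sum_{u\prec v}\hat f_uH(u,v)|\le\beta$ for all $v$, then $|\hat\mu_\infty-\mu_\infty|\le\beta L$.*

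*Proof.* Let $\ell_p$ be the sum of $x_v+y_v$ over phase $p$. Since $\sum_p\ell_p\le2$, we have $\prod_p(1+\lambda\ell_p)\le L$.

For (i), let $F_p$ be the sum of $|f_v|$ over the first $p$ phases. In phase $p$, both coefficients are at most $1+\lambda F_{p-1}$ in absolute value. Hence $1+\lambda F_p\le(1+\lambda\ell_p)(1+\lambda F_{p-1})$, which gives (i).

For (ii), let $E_p$ be the corresponding sum of $|f_v-\hat f_v|$. In phase $p$, we have $|\hat\mu_v-\mu_v|\le\beta+E_{p-1}$. By (i), clipping does not increase the error of a coefficient. Hence $\beta+E_p\le(1+\lambda\ell_p)(\beta+E_{p-1})$, and $\beta+E_T\le\beta L$. ∎

## 3. The Non-Adaptive Case

A *token* is a pair $(u,\omega)$ with $u$ a slot and $\omega\in[-1,1]$. We identify it with the vector $\omega\mathbf e_u$. A constant number of sampled tokens preserves all visiting probabilities at once.

**Proposition 3.** *Let $\hat\nu$ be the average of $d$ independent copies of a random token with mean $\nu$. Then*

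$$
\mathbb E\max_v|(\hat\nu-\nu)H(v)|\le8/\sqrt d.
$$

*The same holds with $H(u,v)$ replaced by $H(u,v)\mathbf 1[u\prec v]$.*

*Proof.* By symmetrization, the left side is at most $\frac2d\,\mathbb E\max_v|\sum_l\sigma_l\omega_lH(u_l,v)|$, where the $\sigma_l$ are independent uniform signs. Fix the tokens $(u_l,\omega_l)$.

Let every slot other than $\infty$ choose a successor independently, according to the Katz walk. This gives a random tree rooted at $\infty$. Since the walk never repeats a slot, $H(u,v)$ is the probability that $u$ lies in the subtree of $v$. For the second kernel, remove $v$ from its subtree. By Jensen's inequality, it suffices to bound the signed sums over the subtrees of a fixed tree.

In depth-first preorder, every subtree is an interval, with or without its root. Sort the tokens in this order. Each signed sum is then a difference of two partial sums. By Doob's $L^2$ inequality, the largest absolute partial sum has expectation at most $2\sqrt d$. The total is at most $\frac2d\cdot4\sqrt d$. ∎

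**Theorem 1.** *On a trust network, let $d=\lceil64L^4/\varepsilon^2\rceil$. The non-adaptive game has an $\varepsilon$-Nash equilibrium in which every plan consists of at most $d$ investments, each of a fraction $1/d$ of the budget. It can be computed in time $N^{O(d)}$ times a polynomial in the input length.*

*Proof.* Given a plan $x$, make $d$ independent draws. Each draw selects slot $u$ with probability $x_u$, and nothing with the remaining probability. Let $\hat x$ invest $1/d$ for each selected slot.

Fix $y$, and apply Proposition 2(ii) to the play $(\hat x,y)$, taking for $\hat\mu$ the exact solution of (1) for $(x,y)$. The discrepancy at $v$ is $\sum_{u\prec v}\hat a_u(x_u-\hat x_u)H(u,v)$. By Proposition 3, its maximum absolute value has expectation at most $8L/\sqrt d$. Hence

$$
\mathbb E|U(\hat x,y)-U(x,y)|\le8L^2R/\sqrt d\le\varepsilon R.
$$

The same holds for the bad camp. So an exact equilibrium of the game restricted to these plans is an $\varepsilon$-Nash equilibrium. Each camp has at most $N^d$ such plans, and we solve the restricted game by linear programming. ∎

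Taking $k_b=0$ gives an approximation scheme for a single camp.

## 4. The Case of Adaptive Camps

The preceding proof fixes $y$ before sampling $\hat x$. An adaptive opponent sees the sample and responds to it, so a different argument is needed.

**Theorem 2.** *On a trust network, the adaptive game has an $\varepsilon$-subgame-perfect equilibrium in which each camp invests on $O(L^6/\varepsilon^2)$ nodes per phase. Given any rational history, a deterministic algorithm outputs the camps' mixed moves in time*

$$
(nT+1)^{O(L^{15}/\varepsilon^5)}
$$

*times a polynomial in the lengths of the input and the history. It also computes the value within $\varepsilon R$.*

We construct a finite game whose states have $O(\log N)$ bits for fixed $\varepsilon$ and $L$. In it, investments pass as a stream of tokens through a referee. The referee cannot store the stream, so it asks both camps to summarize what has passed. Its own summary is accurate as long as one camp is truthful. This suffices because each real camp simulates the finite game and makes its *simulated opponent* truthful.

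### 4.1 Codebooks

We first show that a summary can be short if it is allowed to fail on a small set of slots.

**Proposition 4.** *Let $\pi$ be a probability vector on the slots, and let $\eta,\delta\in(0,\frac12)$. There is a set $\mathcal C(\pi,\eta,\delta)$ of vectors of $\ell_1$-norm at most 1 with the following property. For every $\nu$ with $\|\nu\|_1\le1$, some $\kappa$ in the set satisfies*

$$
\pi\{v:|(\kappa-\nu)H(v)|>\eta\}\le\delta.\tag{2}
$$

*Its elements have indices of $O\big(\eta^{-2}\log\frac{\log 2N}{\eta\delta}\big)$ bits. It can be listed deterministically in time polynomial in the input length and the number of indices.*

We call this set a *codebook*, and say that $\kappa$ *fits* $\nu$ if (2) holds.

*Proof.* Put $\rho=\eta\delta/2$. For a set $X$ of slots, let $G_X$ be the $\pi$-weight of the slots that the walk visits strictly before it first visits $X$. If it never visits $X$, all visited slots count. Let $D_X(u)$ be the expectation of $G_X$ for the walk from $u$, which is computable by backward recursion. We seek a small $X$ with $D_X(u)\le\rho$ for all $u$.

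Add to $X$ a random slot $a$ drawn from $\pi$. For a fixed trajectory, the expected decrease of $G_X$ is the sum of $\pi_a\pi_v$ over the pairs in the counted segment with $a$ no later than $v$. This sum is at least $G_X^2/2$. By Jensen's inequality,

$$
\mathbb E_aD_{X\cup\{a\}}(u)\le D_X(u)\big(1-D_X(u)/2\big).
$$

The function $\psi(t)=\max(t-\rho/2,0)$ satisfies $\psi(t')\le\psi(t)t'/t$ for $0\le t'\le t$ and $t>0$. So the best choice of $a$ multiplies $\sum_u\psi(D_X(u))$ by at most $1-\rho/4$. For $X=\emptyset$ this sum is at most $N$. After at most $\lceil(4/\rho)\ln(2N/\rho)\rceil$ greedy steps it is at most $\rho/2$, and then $D_X\le\rho$ everywhere.

The codebook consists of all averages of $\lceil256/\eta^2\rceil$ terms from $\{0\}\cup\{\pm\mathbf e_a:a\in X\}$.

Given $\nu$, let $\nu'_a=\sum_u\nu_u\Pr_u(\text{the first visit to }X\text{ is at }a)$. Then $\|\nu'\|_1\le1$. By the Markov property,

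$$
|(\nu-\nu')H(v)|\le\sum_u|\nu_u|\Pr\nolimits_u(v\text{ is visited strictly before }X).
$$

The right side has $\pi$-average at most $\rho$. So it exceeds $\eta/2$ on a set of weight at most $\delta$. By Proposition 3, some codeword $\kappa$ has $|(\kappa-\nu')H(v)|\le\eta/2$ for all $v$. This codeword fits $\nu$. ∎

### 4.2 A Referee with Logarithmic Memory

Fix an integer $q\ge1$. Put $\gamma=1/q$ and $J=\lceil\log_2\log_2(2N+2)\rceil\ge2$. For $0\le j\le J$, define

$$
B_j=10q(j+1)^2,\qquad m_j=\prod_{i=j}^{J-1}B_i,\qquad
\delta_j=\frac{2^{-2^{J-j}}}{(12B_J)^2},\qquad e_j=\sum_{i=j}^{J}\frac5{B_i}.
$$

Let $m=m_0$ and $\mathcal C_j(\pi)=\mathcal C\big(\pi,1/B_j,\delta_j/(9B_j)\big)$. For $j<J$, let $M_j=1/(4B_j\delta_{j+1})$. These choices give

$$
e_0<\gamma,\qquad \delta_0<1/N,\qquad M_j^{-2}\le\delta_j/9,\qquad m\ge100q^22^J\ge16q^2\ln(2N+2).\tag{3}
$$

The procedure $\mathcal P_j(\pi)$ reads $m_j$ tokens and outputs an element of $\mathcal C_j(\pi)$. If $j=J$, it outputs a codeword that fits its single token.

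If $j<J$, it treats its input as $B_j$ consecutive segments of length $m_{j+1}$. It starts with $\tilde\pi_1=\pi$, and it does the following for $t=1,\dots,B_j$.

1. Normalize $\tilde\pi_t$ to a probability vector $\pi_t$. Run $\mathcal P_{j+1}(\pi_t)$ on segment $t$, obtaining $\kappa_t$.
2. Ask each camp in turn for a *report* $\kappa\in\mathcal C_j(\pi_t)$. A report *disputes* the set $\{v:|(\kappa-\kappa_t)H(v)|>e_{j+1}+1/B_j\}$.
3. Let $F_t$ be the union of those disputed sets whose $\pi_t$-weight is at most $2\delta_{j+1}$. Obtain $\tilde\pi_{t+1}$ by multiplying $\tilde\pi_t$ by $1+M_j$ on $F_t$.

Finally, it outputs a codeword of $\mathcal C_j(\pi)$ that fits the average of the $\kappa_t$. Ties are broken in a fixed order.

A camp is *truthful* if each of its reports fits the average of the tokens in the corresponding segment. Such a report always exists, by Proposition 4. The *referee* is $\mathcal P_0$ with the uniform distribution.

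**Proposition 5.** *The referee stores $O(q^4\log N)$ bits between consecutive tokens or reports. Suppose that at least one camp is truthful. Then for every stream of $m$ tokens with average $\nu$, the output $\kappa$ satisfies $|(\kappa-\nu)H(v)|\le\gamma$ for all $v$.*

*Proof.* We show by downward induction on $j$ that the output of $\mathcal P_j(\pi)$ has error at most $e_j$ outside a set of $\pi$-weight $\delta_j$. For $j=0$ and uniform $\pi$, this set is empty by (3).

The case $j=J$ is immediate, so let $j<J$. Since $\pi_t(F_t)\le4\delta_{j+1}$, step 3 multiplies the total weight by at most $1+1/B_j$. The total weight thus stays below 3, whatever the camps report. This has two consequences. First, $\pi\le\tilde\pi_t\le3\pi_t$ pointwise. Second, the slots that lie in at least two of the sets $F_t$ have $\pi$-weight at most $3/M_j^2\le\delta_j/3$.

Let $\nu_t$ be the average of segment $t$. Let $E_t$ be the set on which the truthful report for that segment has error above $1/B_j$. Then $\pi_t(E_t)\le\delta_j/(9B_j)$, and so $\pi(\bigcup_tE_t)\le\delta_j/3$.

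The truthful report can dispute a slot only if the slot lies in $E_t$ or $\kappa_t$ has error above $e_{j+1}$ there. By induction, this disputed set has $\pi_t$-weight at most $2\delta_{j+1}$. It is therefore contained in $F_t$. Consequently,

$$
|(\kappa_t-\nu_t)H(v)|\le e_{j+1}+2/B_j\qquad\text{for }v\notin F_t\cup E_t.
$$

Consider a slot that lies in no $E_t$ and in at most one $F_t$. The bound holds there for all segments but at most one, and the error of that segment is at most 2. So the average of the $\kappa_t$ has error at most $e_{j+1}+4/B_j$ at this slot. The final fitting adds at most $1/B_j$, outside a further set of weight at most $\delta_j/3$. This completes the induction.

At level $j$, the referee stores only the indices of the outputs $\kappa_t$ and of the reports. All weights and codebooks can be recomputed from these, in order. There are at most $3B_j$ indices, each of $O(B_j^2(2^{J-j}+J+\log q))$ bits. The total is

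$$
O\Big(q^3\sum_{j=0}^J(j+1)^6\big(2^{J-j}+J+\log q\big)\Big)=O(q^42^J)=O(q^4\log N).\qquad∎
$$

### 4.3 The Chip Game

Let $d=64q^2$. In the *chip game*, each camp starts with $m$ chips. A move consists of a number $k$ of its remaining chips and a multiset of $d$ slots of the current phase. It represents investing a fraction $k/(md)$ of the budget on each of these $d$ slots. Moves that give the same investment vector are identified.

The moves generate a stream of tokens. The referee processes this stream in consecutive blocks of $m$ tokens, and its output for each completed block is stored. A block may span several phases. Phase $p$ proceeds as follows.

1. For each slot $v$ of phase $p$, set $\hat\mu_v=\frac Ld\sum_\kappa\kappa H(v)$, summing over the outputs stored so far. Define $\hat a_v,\hat b_v$ as in Proposition 2.
2. The camps choose their moves simultaneously.
3. A move with $k$ chips generates $k$ tokens for each of its $d$ slots $u$. These tokens are $(u,\hat a_u/L)$ for the good camp and $(u,\hat b_u/L)$ for the bad camp. They are fed to the referee in a fixed order. The reports requested by the referee are public moves of the camps.

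After phase $T$, the good camp receives $\hat\mu_\infty$, computed as in step 1.

There are at most $2md$ tokens, and so at most $2d$ blocks. Suppose that one camp is truthful, and let $\hat x,\hat y$ be the investment vectors of the moves. By Proposition 5, the completed blocks contribute a total error of at most $2\gamma L$. The incomplete block contributes at most $L/d\le\gamma L$. Thus, for all $v$,

$$
\Big|\hat\mu_v-\sum_{u\prec v}(\hat a_u\hat x_u+\hat b_u\hat y_u)H(u,v)\Big|\le3\gamma L.\tag{4}
$$

A state records the following data:

- the phase and the remaining chips;
- the stored outputs, and how many of them existed when the phase began;
- the referee's memory;
- the two current moves and a position in their token sequence.

Each stored output takes $O(q^2(\log N+\log q))$ bits, and $\log m=O(J\log(qJ))$. So a state has $O(q^5\log N)$ bits. The state graph is acyclic. It can be constructed in time $N^{O(q^5)}$ times a polynomial in the input length, with fitting codewords found by exhaustive search.

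It remains to translate arbitrary investments into moves as they arrive.

**Proposition 6.** *Suppose that numbers $y_u\ge0$ with $\sum_uy_u\le1$, and numbers $\omega_u\in[-1,1]$, are revealed phase by phase. One can deterministically choose a legal move for each phase, without knowing the later phases, so that the resulting vector $\hat y$ satisfies*

$$
\Big|\sum_{u\prec v}\omega_u(\hat y_u-y_u)H(u,v)\Big|\le3\gamma\qquad\text{for all }v.
$$

*Proof.* Put $\eta=\gamma/4$. Consider $N+1$ functions $g$: the constant 1, and $u\mapsto\omega_uH(u,v)\mathbf 1[u\prec v]$ for each $v$. Process the slots in order. Round $my_u$ up or down to an integer $k_u$, and put $Z_u=k_u-my_u$. Choose the direction so that

$$
\sum_g\sum_{\pm}\prod_{u\text{ processed}}\big(1\pm\eta g(u)Z_u\big)
$$

does not increase. This is possible because the expression is affine in the new $Z_u$ and is unchanged when $Z_u=0$. So every product is at most $2N+2$.

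We have $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$. Also, $\sum_uZ_u^2\le\sum_u(k_u+my_u)\le2m+|\sum_uZ_u|$. Together with (3), these give

$$
\Big|\sum_ug(u)Z_u\Big|\le3\eta m+\eta\Big|\sum_uZ_u\Big|.
$$

Taking $g=1$ shows that $|\sum_uZ_u|\le m$. Hence all these sums are at most $\gamma m$ in absolute value.

In particular, at most $(1+\gamma)m$ chips are produced. Discard those beyond the first $m$, which adds error at most $\gamma$. Finally, if a phase has $k>0$ chips, replace their distribution by a multiset of $d$ slots. By Proposition 3, some choice adds error at most $(k/m)\cdot8/\sqrt d=\gamma k/m$, and we find it by exhaustive search. These errors sum to at most $\gamma$. ∎

### 4.4 Proof of Theorem 2

*Solving the chip game.* Let $\hat V$ be the value of the chip game. We run backward induction, solving a matrix game at each investment state and taking a maximum or minimum at each report state.

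To control bit lengths, the good camp rounds the value at each investment state down to a multiple of $\gamma/T$. Its table $\underline V$ then lies within $\gamma$ below the exact values. Under the resulting strategy, $\underline V$ is a submartingale against any opponent. The bad camp does the same, rounding up.

*Simulation.* In the real game, the good camp simulates the chip game. It follows its computed strategy for both moves and reports, and it makes the corresponding real investments. It also acts for the simulated bad camp. That camp reports truthfully, and its moves come from the real investments $y$ through Proposition 6, with $\omega_u=\hat b_u/L$.

These coefficients are fixed when the phase begins. So the simulated bad move does not depend on the good camp's random choice in that phase, and the submartingale property is preserved.

By (4) and Proposition 6, the hypothesis of Proposition 2(ii) holds for the real play with $\beta=6\gamma L$. Thus, on every play,

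$$
|U^0+R\hat\mu_\infty-U|\le6\gamma L^2R.\tag{5}
$$

The good camp therefore guarantees at least $U^0+R\hat V-7\gamma L^2R$. Symmetrically, the bad camp holds the expected utility to at most $U^0+R\hat V+7\gamma L^2R$. Since $q$ is arbitrary, the upper and lower values of the real game coincide.

Call $U^0+R\,\underline V(\text{current state})$ the *promise* of the simulation. The initial promise is within $8\gamma L^2R$ of the value. By (5), the final promise is within $6\gamma L^2R$ of the realized utility.

*Subgame perfection.* Every subgame is itself an investment game on a trust network. Its intensity is at most $\lambda$, and its stake is at most $LR$ by Proposition 2(i). If its stake is zero, its simulation invests nothing and promises the constant utility.

At the start of each phase, the good camp computes the initial promise of a fresh simulation of the current subgame. It switches to this simulation if that promise exceeds its current one. It also switches if its own last investment was not in the prescribed support. The active simulation is thus a deterministic function of the public history.

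After any history, the active promise is at least the subgame's value minus $8\gamma L^3R$. If the camp follows the strategy from then on, switches only increase the promise, so the promise is a submartingale. Its final value is within $6\gamma L^3R$ of $U$. Hence the good camp guarantees the value of every subgame up to $14\gamma L^3R$, and so does the bad camp.

Taking $q=\lceil28L^3/\varepsilon\rceil$ gives an $\varepsilon$-subgame-perfect equilibrium. Each move uses at most $d=64q^2$ nodes. Evaluating a strategy requires solving at most $T$ chip games, each with $N^{O(q^5)}$ states. ∎

**Remark 2.** By Remark 1, the exponent is $O(\varepsilon^{-5})$ on all trust networks with equal budgets whose opinions stay in $[-1,1]$. No assumption on degrees, symmetry, mixing, or discounting is needed.

## 5. Hardness Results

### 5.1 Option Games

Both lower bounds pass through an auxiliary game. In an *option game*, each camp owns $K\ge2$ rounds. A camp's rounds lie in distinct phases, but rounds of different camps may share a phase. In each round, the owner chooses a probability vector $\phi$ over the round's options, and this vector is revealed at the end of the phase.

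Put $\sigma_u=1$ for the good camp's options and $\sigma_u=-1$ for the bad camp's. Given coefficients $A(u,v)\in[0,1]$, the good camp's payoff is

$$
Q(\phi)=\sum_{u\prec v}\sigma_uA(u,v)\phi_u\phi_v.
$$

For $\eta\in(0,1)$, define $Q^*$ in the same way from $A^*(u,v)=\mathbf 1[\sigma_u=\sigma_v]+\eta A(u,v)$.

Consider an investment game with unit budgets in which each option is a slot of the corresponding phase. Let $\xi_u$ be the owner's investment on option $u$, and call all other investments *stray*. The game *realizes* the option game at scale $\tau>0$ if the following hold.

- Whenever the good camp spends its whole budget on its own options, $U-U^0\ge\tau(Q^*(\xi)-\eta^2)$.
- Whenever the bad camp does so, $U-U^0\le\tau(Q^*(\xi)+\eta^2)$.

**Proposition 7.** *If the good camp can guarantee $\mathbb EQ\ge\alpha$, then in a realizing game it can guarantee $\mathbb EU\ge U^0+\tau\eta(\alpha/K^2-3K\eta)$. The symmetric statement holds for the bad camp.*

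*Proof.* The good camp invests $\phi/K$ in each of its rounds. If the bad camp invests a total of $t_l$ on the options of its round $l$, the good camp reads this as the probability vector $\xi/t_l$. It uses an arbitrary vector if $t_l=0$.

Put $Y=\sum_lt_l\le1$ and $\beta_l=t_l-1/K$. The indicator terms of $Q^*(\xi)$ sum to

$$
\frac12\Big(1-\frac1K\Big)-\frac12\Big(Y^2-\sum_lt_l^2\Big)
=\frac{1-Y^2}{2}-\frac{1-Y}{K}+\frac12\sum_l\beta_l^2\ge\frac12\sum_l\beta_l^2.
$$

The total investment is at most 2, so $|Q(\xi)-Q(\phi/K)|\le2\sum_l|\beta_l|$. Since $\beta^2/2-2\eta|\beta|\ge-2\eta^2$, we obtain $Q^*(\xi)\ge\eta Q(\phi)/K^2-2K\eta^2$. ∎

Thus a gap $\zeta$ between the two camps' guarantees in the option game becomes a gap $\tau\eta\zeta/(2K^2)$ in the investment game, when we take $\eta=\zeta/(12K^3)$.

### 5.2 The Effect of High Accuracy

**Theorem 3.** *For some constant $C$, approximating the value of the adaptive game within $R/(nT)^C$ is PSPACE-hard. This holds on trust networks with $T$ in unary, unit budgets, $|z_i^0|\le1$, and $w_{ii}^0+\sum_jw_{ij}+\theta_i\le1$, and hence with $\lambda\le\frac12$.*

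*Proof.* Deciding the truth of a quantified 3-CNF formula is PSPACE-complete [18]. We may assume that it has $\ell$ existential and $\ell$ universal variables, and that no clause repeats a variable.

*The option game.* The rounds occupy consecutive phases. First, the good camp has a round with a single option $o$. Then each variable, in quantifier order, has two rounds with options true and false. These belong to the good camp if the variable is existential, and to the bad camp otherwise. Last, the bad camp has a round whose options are the clauses. Thus $K=2\ell+1$.

The non-zero coefficients are as follows. We divide them by 3 at the end.

- $A=1$ between equal values in the two rounds of a variable.
- $A=1$ from a first-round existential value to each clause in which it makes a literal true.
- $A=1$ from a first-round universal value to each clause in which it makes a literal false.
- From $o$ to a clause, $A$ is the number of universal literals in that clause.

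So each variable contributes to $Q$ the inner product of its two vectors, with its owner's sign. Each clause contributes the total first-round mass on its satisfying values, multiplied by the clause's own mass.

Suppose that the formula is true. The good camp plays point masses according to a winning strategy, repeating each in the variable's second round. It reads each first-round universal vector as its heavier value. Let $\beta_i$ be the lighter mass. The inner product for that variable is at most $1-\beta_i$, and every clause has satisfying mass at least $1-\sum_i\beta_i$. Hence $Q\ge1$.

If the formula is false, the bad camp plays in the same way and selects a falsified clause. This gives $Q\le-\sum_i\beta_i+\sum_i\beta_i=0$. After rescaling, the gap is $\zeta=1/3$.

*The network.* Let $T=4K$. For an option $u$ in phase $p_u\le T/2$, put $\chi_u=1/(2(T-p_u)+3)$. Create a node $u$ with bias weight $1-\chi_u$ and initial opinion $\sigma_u/(200T^2)$. Give it two followers. Each has weight $\chi_u$ on $u$, bias weight $1-\chi_u$, initial opinion 0, and $\theta=0$. We identify the option with the slot $(u,p_u)$.

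We have $(1-\chi_u)^T\ge1/3$. The centrality of node $u$ in phase $T-t$ is

$$
(1-\chi_u)^t\big(1+2\chi_u(t+1)\big)\in[\tfrac13,3].
$$

Its increment from $t$ to $t+1$ is $(1-\chi_u)^t\chi_u(1-2\chi_u(t+2))$. So it peaks in phase $p_u$, by a margin of at least $1/(27T^2)$. Also, $\bar c_{(u,p)}=(1-\chi_u)^pz_u^0$. It follows that $s_{(u,p)}(1+\sigma\bar c_{(u,p)})$, over all phases $p$ and signs $\sigma$, is largest at $(p_u,\sigma_u)$, by a margin of $\Omega(T^{-2})$.

Next, let $\rho=\eta^2/(C'n^2T^3)$ for a large constant $C'$. For options $u\prec v$, put $t=p_v-p_u$ and add the edge

$$
w_{vu}=\rho A^*(u,v)\,\frac{s_u(1+\sigma_v\bar c_v)}{\Gamma_{uv}},\qquad
\Gamma_{uv}=\sum_{l=1}^t(1-\chi_v)^l(1-\chi_u)^{t-l}\ge\frac13.
$$

Here $s$ and $\bar c$ are computed before any of these edges are added.

The unperturbed $P$ has row sums at most 1, and the perturbation has row sums $O(\rho n)$. Hence $s$ and $\bar c$ change by $O(\rho n^2T)$, and the margins survive. Expanding to first order also gives $(P^t)_{vu}=w_{vu}\Gamma_{uv}+O(\rho^2n^2T^2)$.

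Finally, using the new values of $s$ and $\bar c$, set $\theta_u=2\rho^2/(s_u(1+\sigma_u\bar c_u))$. The weights of each node sum to at most 1, since $\chi_u=\Omega(1/T)$. We have $R=\rho^2$ and $\lambda=O(\rho^2)$. Since $H(u,v)=s_v(P^t)_{vu}/s_u$,

$$
\tfrac12\theta_vH(u,v)=\rho^3\big(A^*(u,v)+O(\rho n^2T^2)\big).
$$

Put $f_v^0=a_v(0)x_v+b_v(0)y_v$. Substituting (1) into itself gives

$$
\mu_\infty=\sum_vf_v^0+\sum_{u\prec v}f_u^0H(u,v)\frac{\theta_v}{2}(x_v+y_v)+O(\rho^4),
$$

where the sums run over all non-terminal slots.

Suppose that one camp spends everything on its own options and the other makes stray investments of total $\psi$. The linear part then favors the first camp by $\Omega(T^{-2})\psi$. This outweighs the quadratic terms containing a stray investment, which total $O(\rho^2)\psi$. The remaining terms equal $\rho^3(Q^*(\xi)+O(\rho n^2T^2))$.

For large $C'$, the network therefore realizes the option game at scale $\tau=\rho^3R$. By Proposition 7, the gap is $R$ divided by a polynomial in $nT$. ∎

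### 5.3 The Effect of Distrust

The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas of size $\ell$ cannot be decided in time $2^{o(\ell)}$ [19].

We also use the following consequence of [20, 21]. There are constants $\varepsilon_0>0$ and $D$, and a polynomial time reduction from such formulas to 3-CNF formulas with $M\le\ell\operatorname{polylog}\ell$ clauses in which each variable occurs at most $D$ times. Satisfiable formulas remain satisfiable. Otherwise, every assignment violates at least $\varepsilon_0M$ clauses.

**Theorem 4.** *Assume ETH, and allow negative weights $w_{ij}$. There is a constant $\varepsilon>0$ such that, for every $\delta>0$, the value of the adaptive game cannot be approximated within $\varepsilon R$ in time $n^{O((\log n)^{1-\delta})}$. This holds with $T=2$, unit budgets, and $\lambda=1/16$.*

*Proof.* Partition the variables into $G=\lceil\sqrt{3M}\rceil$ groups of size at most $G$. Greedily color the clauses with $3DG$ colors, so that clauses of the same color touch disjoint sets of groups. Each color then has at most $G$ clauses.

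*The option game.* Each camp has one round in each phase, so $K=2$. In phase 1, the good options are pairs $(i,a)$ of a group and an assignment to it. The bad options are the colors $j$. In phase 2, the good options are pairs $(j,b)$, where $b$ is a satisfying assignment to the variables of the clauses of color $j$. The bad options are pairs $(j,I)$, where $I$ is a set of groups. There are $2^{O(G)}$ options.

The coefficients, which we divide by 2 at the end, are

$$
\begin{aligned}
A((i,a),(j,b))&=\mathbf 1[a\text{ and }b\text{ agree}], & A(j',(j,b))&=\mathbf 1[j'\ne j],\\
A((i,a),(j,I))&=1+\mathbf 1[i\in I]-|I|/G, & A(j',(j,I))&=\mathbf 1[j'=j].
\end{aligned}
$$

The payoff is linear in the second-phase vectors, so it suffices to consider point masses on $(j,b)$ and $(j',I)$. Let $\bar\phi$ be the marginal of the good camp's first vector on the groups. Let $\operatorname{agr}(b)$ be that vector's mass on the options that agree with $b$. Then

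$$
Q=\operatorname{agr}(b)+\phi_j-\phi_{j'}+\bar\phi(I)-|I|/G.
$$

If the formula is satisfiable, the good camp spreads its mass uniformly over the restrictions of a satisfying assignment to the groups. It then chooses $j$ with the largest $\phi_j$, and takes $b$ from the same assignment. This gives $Q\ge1$.

Otherwise, the bad camp plays a point mass on a uniformly random color $j'$. It then plays $(j',I)$, with $I$ chosen so that $|I|/G-\bar\phi(I)$ is the total variation distance of $\bar\phi$ from uniform. If $j\ne j'$, then $Q\le0$. If $j=j'$, then $Q$ is at most the agreement obtained by making $\bar\phi$ uniform while keeping the conditional distribution within each group. For a group of zero mass, this distribution is arbitrary.

The maximum of this agreement over $b$ is convex in these conditional distributions. So it suffices to bound its average over $j'$ when they form one fixed assignment. Each violated clause of color $j'$ then forces a disagreement in a different group. Therefore

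$$
\mathbb EQ\le1-\frac{\varepsilon_0M}{3DG^2}\le1-\frac{\varepsilon_0}{36D}.
$$

The gap $\zeta$, and hence $\eta$, is constant.

*The network.* Let $n_1$ be the number of first-phase options, and let $\Lambda=4n_1+2$. Create a node $u$ for each of them, and an extra node $\star$ with $\sigma_\star=1$. Each of these nodes has a self-loop $w_{uu}=1-1/\Lambda$, bias weight 1, and initial opinion $\sigma_u$.

For each second-phase option, create a node $v$ with bias weight 1, initial opinion 0, and

$$
w_{vu}=\frac{A^*(u,v)}{\Lambda},\qquad w_{v\star}=\frac{\sigma_v-\sum_u\sigma_uA^*(u,v)}{\Lambda}.
$$

Its absolute row sum is below 1. Add a twin of $v$ with these edge weights negated. Give both $v$ and its twin $2(\Lambda^2-1)$ followers, each with edge weight $\frac12$, bias weight 0, and initial opinion 0. Set $\theta=1/8$ on the option nodes and $\theta=0$ elsewhere.

The contributions of $v$ and its twin to the centralities of $u$ cancel. This leaves the following values.

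| Node | $s^{(1)}$ | $s^{(2)}$ | $\bar c^{(1)}$ | $\bar c^{(2)}$ |
|---|---|---|---|---|
| $u$ | $\Lambda^2$ | $\Lambda$ | $\sigma_u$ | $\Lambda\sigma_u$ |
| $v$ | $\Lambda^2$ | $\Lambda^2$ | $0$ | $\sigma_v$ |

Thus $R=\Lambda^2/8$. The utility is a quadratic polynomial in the investments. Each $\xi_u$ has linear coefficient $\sigma_uR$, and each stray investment has a linear coefficient of absolute value at most $3R/4$. The quadratic part is

$$
\sum_{i,j}\frac{\theta_j}{2}s_j^{(2)}P_{ji}h_i^{(1)}\big(x_j^{(2)}+y_j^{(2)}\big).
$$

It equals $(R/16)Q^*(\xi)$ plus monomials that contain a stray investment and have coefficients of absolute value at most $R/8$.

Against a camp that spends everything on its own options, stray investments of total $\psi$ lose at least $R\psi/4$ in the linear part. They gain at most $R\psi/4$ in the quadratic part. So the network realizes the option game at scale $R/16$, and Proposition 7 gives a gap of $\Omega(R)$.

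Since $n=2^{O(G)}$, the assumed algorithm would decide satisfiability in time $2^{O(G+G^{2-\delta})}=2^{o(\ell)}$. ∎

## 6. Conclusion

We studied the investment game of [1] with an arbitrary number of phases and with camps that observe each other. On trust networks of bounded intensity, subgame-perfect equilibria can be approximated to any fixed accuracy in polynomial time, although inverse-polynomial accuracy is PSPACE-hard. Non-negative weights turn influence into the visiting probabilities of a random walk. Competition between the camps then lets a referee track these probabilities with logarithmic memory.

### Future Work

The exponent in Theorem 2 is large, so the result establishes tractability and is not yet a practical method. The exponent also grows exponentially with $\lambda$, and we give no polynomial bound for unbounded intensity.

The instances in Theorem 4 use self-loops, and the absolute weights of a node may sum to more than 1 once its bias weight is included. The complexity of the adaptive game on signed networks with normalized weights is not settled here.

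Finally, our simulation argument relies on the game being zero-sum. It would be interesting to find a counterpart for three or more camps.
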